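\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,float}
\usepackage{algorithm,algorithmicx}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight Additive Error for Clustering under Semi-Random Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The efficient algorithm of Del Pia, Ma and Tzamos \cite{DMT} for clustering with a semi-random oracle rests on one subroutine. It receives the answers for all pairs of $n$ points, each corrupted with probability $p$, and finds a clustering with at most $O(n^{3/2}/(1-2p))$ more disagreements than the latent one. We determine how far this additive error can be reduced for $k\ge3$ clusters of equal size, throughout the range of noise below the exact recovery threshold.

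Write $(1-2p)^2n/k=(a+o(1))\ln n$ with $0\le a<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the smallest error achievable in polynomial time is $n^{\theta(a)+o(1)}$, where $\theta(a)=\min\{3/2-a,\ 2-2a\}$. No average-case assumption is needed. The matching algorithm has no additive error at all under fully-random noise when $a>0$, and none under non-adaptive semi-random noise when $a>1/2$. Hence an adaptive adversary is strictly harder to handle than the other two noise models of \cite{DMT}. For arbitrary clusters, we also replace the factor $1/(1-2p)$ by its logarithm.
\end{abstract}

\section{Introduction}

In clustering with a faulty oracle \cite{MSaha}, one learns a hidden partition by asking whether pairs of points belong together, and some answers are wrong. Del Pia, Ma and Tzamos \cite{DMT} let an adversary choose the answers on a random set of pairs. They showed that large clusters can still be recovered efficiently, with guarantees close to those for independent errors.

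Their algorithm samples a set of points, queries all its pairs, and looks for a clustering that explains the answers almost as well as the latent one does. The loss in this step dictates the sample size, and through it the lower-order term of their query bound and the size of the clusters they recover. This paper asks how small the loss can be.

\begin{definition}[Additive error]
The set $V=[n]$ is partitioned into latent clusters $V_1,\dots,V_k$. An algorithm receives a table with one answer, ``same'' or ``different'', for each pair of points. It outputs a partition of $V$ with any number of parts. The cost of a partition is the number of answers that it contradicts. Its \emph{additive error} is its cost minus the cost of the latent partition.
\end{definition}

Exhaustive search always achieves additive error at most $0$, so the question is purely computational. We compare the three kinds of noise that appear in \cite{DMT}.

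\begin{definition}[Noise models]
Let $0<p\le1/2$ and $\delta=1-2p$.
\begin{itemize}
\item \emph{Fully-random:} each answer is wrong independently with probability $p$.
\item \emph{Non-adaptive semi-random:} the answer for $uv$ is wrong independently with an unknown probability $p_{uv}\le p$.
\item \emph{Semi-random:} each pair is corrupted independently with probability $p$. An adversary answers the corrupted pairs, and all other answers are correct.
\end{itemize}
An adversary is \emph{sequential} if it handles the pairs in an order chosen before the corruptions are drawn, and chooses each answer from the latent clustering, the earlier answers and private coins.
\end{definition}

Sequential adversaries are those of \cite[Definition 3]{DMT}, and our lower bound needs nothing stronger. Our algorithms also tolerate the adversary of Mathieu and Schudy \cite{MS}, who sees all corruptions in advance. As in \cite{MS} and in the subroutine of \cite{DMT}, the algorithm works from the table alone and does not see the order in which it was filled.

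\begin{definition}[Signal level]
Fix $k$. A family of instances is \emph{balanced at level $a$} if every cluster has size $s=n/k$ and $s\delta^2=(a+o(1))\ln n$. We assume that $p=p(n)$ is computable in time polynomial in $n$.
\end{definition}

Under fully-random noise at level $a$, about $n^{1-a}$ points agree better with a wrong cluster than with their own. Thus $0\le a<1$ is the range below the exact recovery threshold.

\subsection{Prior work on the additive error}

Theorem 5 of \cite{DMT}, which its authors extract from \cite{MS}, gives additive error $O(n^{3/2}/\delta)$ for arbitrary clusters. At a level $a>0$ this is $O(n^2/\sqrt{\log n})$. Makarychev, Makarychev and Vijayaraghavan \cite{MMV} obtain cost $(1+\xi)\mathrm{OPT}+O(n\log^3n)$ for constant $\xi$ and $\delta$, but $\mathrm{OPT}$ can be of order $n^2$. We know of no published lower bound for balanced instances at level $a$. Table~\ref{tab} compares the bounds.

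\begin{table}[H]\centering
\begin{tabular}{|c|c|c|c|}\hline
\textbf{Model}&\textbf{Additive error}&\textbf{Reference}&\textbf{Remark}\\\hline
Semi-random&$O(n^{3/2}/\delta)$&\cite{MS,DMT}&Any clusters\\
&$O(n^{3/2}\log\min\{2/\delta,n\})$&Theorem~\ref{th:general}&Any clusters\\
&$n^{\theta(a)-\epsilon}$ is NP-hard&Theorem~\ref{th:lower}&$k\ge3$, $0\le a<1$\\
&$n^{\theta(a)+o(1)}$&Theorem~\ref{th:upper}&$0\le a<1$\\\hline
Non-adaptive&$\le0$&Theorem~\ref{th:zero}&$1/2<a<1$\\\hline
Fully-random&$\le0$&Theorem~\ref{th:zero}&$0<a<1$\\\hline
\end{tabular}
\caption{Additive error in polynomial time. Hardness is under randomized reductions.}\label{tab}
\end{table}

\subsection{Our contributions}

Throughout the paper,
\[
\theta(a)=\min\{3/2-a,\ 2-2a\}.
\]

\paragraph{A lower bound from worst-case hardness}
Our main result is proved in Section~\ref{sec:lower}.

\begin{theorem}\label{th:lower}
Fix $k\ge3$, $a\in[0,1)$ and $\epsilon>0$. Suppose that a randomized polynomial-time algorithm has additive error at most $n^{\theta(a)-\epsilon}$ with probability at least $1/2$ on instances that are balanced at level $a$, for every latent clustering and every sequential adversary. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
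\end{theorem}

\paragraph{A matching algorithm}
Section~\ref{sec:alg} shows that the exponent is exact at every level.

\begin{theorem}\label{th:upper}
Fix $k\ge2$ and $a\in[0,1)$. Under semi-random noise, a polynomial-time algorithm has additive error at most $n^{\theta(a)+o(1)}$ with probability $1-o(1)$ on instances that are balanced at level $a$. For $a>0$ this is \textsc{BalancedFit} (Algorithm~\ref{alg:fit}), which does not use $p$.
\end{theorem}

\paragraph{A separation between the noise models}
Example 1 of \cite{DMT} shows that an adaptive adversary defeats one particular test, which works under non-adaptive noise. Together with Theorem~\ref{th:lower}, the next result gives a separation for all polynomial-time algorithms.

\begin{theorem}\label{th:zero}
Fix $k\ge2$. On instances that are balanced at level $a$, \textsc{BalancedFit} has additive error at most $0$ with probability $1-o(1)$ in each of the following cases:
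\begin{itemize}
\item the noise is fully-random and $0<a<1$;
\item the noise is non-adaptive semi-random and $1/2<a<1$.
\end{itemize}
\end{theorem}

\paragraph{Arbitrary clusters}
Our rounding argument also improves Theorem 5 of \cite{DMT} in its full generality.

\begin{theorem}\label{th:general}
For any latent clustering and any $p\le1/2$, a polynomial-time algorithm has additive error $O(n^{3/2}\log\min\{2/\delta,n\})$ under semi-random noise, with probability $1-O(2^{-n})$.
\end{theorem}

By Theorem~\ref{th:lower} with $\delta=n^{-1/2}$, the exponent $3/2$ in this bound cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Our lower bound concerns the additive error, and says nothing about the number of queries in \cite[Theorems 1--3]{DMT}. We leave three cases open: the exact exponent for $k=2$, non-adaptive noise with $a\le1/2$, and algorithms that choose or observe the order of a sequential adversary.

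\subsection{Technical overview}

The exponent has a simple explanation. There are about $N=n^{1-a}$ points whose answers do not determine their cluster. The adversary can give each of them an apparent preference of order $\sqrt n$ for either of two clusters. It can also tie these points to one another with strength up to $N$ per point. Preferences alone are easy to optimize, and so are ties alone. The hard instances have both at a common scale, which puts $N\min\{\sqrt n,N\}=n^{\theta(a)}$ disagreements at stake.

\paragraph{Our Approach}
We encode a weighted coloring problem in which each vertex has two allowed colors. A vertex becomes a block of ambiguous points, and the latent clustering follows an optimal coloring. The difficulty is that the reduction does not know this coloring, whereas every answer of a legal oracle leans towards the truth by at least $\delta$. Summed over a block, even a small remainder of this bias would reveal the block's color. We must cancel it without enlarging the exponent $a$.

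Our adversary chooses the ambiguous points from a pool of size $n^{1-\Omega(1)}$. It first lies whenever it can on almost all pairs leaving the pool, to find the points on which it is lucky. Inside the pool it mixes two biases whose average is legal. It then adjusts a reserve of postponed answers. Up to negligible error, the final table has an explicit distribution that does not depend on the optimal coloring.

For the upper bound, we treat the adversary's choices as unknown nonnegative weights on the pairs. A semidefinite program is close to the truth in the corresponding weighted distance. The pivot rounding of Jafarov, Kalhan, Makarychev and Makarychev \cite{JKMM} preserves this closeness up to a logarithm, and it never looks at the weights. This gives $N\sqrt n$, and one round of majority voting gives $N^2$.

\subsection{Further related work}

Feige and Kilian \cite{FK} proved NP-hardness for sparse semi-random independent set and coloring instances, by placing a worst-case graph on vertices that the random edges miss. Our reduction follows that general plan. In our setting every pair is informative, so ambiguous points have to be manufactured. Moitra, Perry and Wein \cite{MPW} showed that a monotone adversary shifts the weak recovery threshold of sparse block models. Their separation is statistical, while ours is computational.

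The optimal number of misclassified points in block models is studied in \cite{ZZ,GMZZ}. The latter paper uses a voting step like ours. Fei and Chen \cite{FC1,FC2} proved exponential error rates for semidefinite programs under monotone adversaries, with the sharp exponent for two clusters. We use their projection decomposition of the noise. The query bounds of \cite{DMT} are compared with later work in \cite{ZC}; see also \cite{XH}.

\section{Preliminaries and Notation}

We store the table as a symmetric matrix $A$ with zero diagonal, where $+1$ means ``same'' and $-1$ means ``different''. For a matrix $M$ we write $M(v,S)=\sum_{u\in S}M_{uv}$. We denote its principal submatrix on $T$ by $M_T$, its spectral norm by $\|M\|$, and the sum of the absolute values of its entries by $\|M\|_1$. The entrywise product is $\circ$.

A partition is identified with the $0/1$ matrix $X$ that has $X_{uv}=1$ when $u,v$ share a part. This matrix is positive semidefinite and has trace $n$. The latent partition is $X^*$, the cluster of $v$ is $V_{c(v)}$, and $S^*_{uv}=2X^*_{uv}-1$. The matrix $B=A\circ S^*$ has entry $+1$ at correct answers and $-1$ at wrong ones.

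For $u\ne v$, let $B^0_{uv}=-1$ if $uv$ is corrupted and $B^0_{uv}=1$ otherwise. Define matrices with zero diagonal by
\[
W_{uv}=B^0_{uv}-\delta,\qquad \Gamma_{uv}=B_{uv}-W_{uv}\in\{\delta,2+\delta\},\qquad \tilde W=W\circ S^*.
\]
For symmetric $X\in[0,1]^{n\times n}$ with unit diagonal, put $E_{uv}=|X_{uv}-X^*_{uv}|$ and
\begin{equation}\label{eq:err}
\err(X)=\tfrac12\ip{A}{X^*-X}=\tfrac12\ip{\Gamma}{E}+\tfrac12\ip{W}{E}.
\end{equation}
For a partition, $\err(X)$ is its additive error. Note that $\ip WE=\ip{\tilde W}{X^*-X}$.

``With high probability'' means with probability $1-o(1)$, uniformly over adversaries. ``With overwhelming probability'' means with probability $1-n^{-\omega(1)}$. Outside Theorem~\ref{th:general}, implicit constants may depend on the fixed parameters. We use Hoeffding's inequality and two standard facts.

\begin{lemma}[{\cite[Corollary 4.4.8]{V}}]\label{lm:norm}
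Let $M$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered and bounded by $2$. There is an absolute constant $C$ such that $\|M\|\le C(\sqrt N+t)$ with probability at least $1-4e^{-t^2}$.
\end{lemma}

Hence $\|\tilde W\|\le\lambda:=2C\sqrt n$ with probability at least $1-4e^{-n}$. By a union bound, with high probability $\|\tilde W_T\|=O(\sqrt{|T|\ln n})$ for all $T\subseteq V$ simultaneously.

\begin{lemma}\label{lm:tail}
Let $g$ be a sum of $n'=\Theta(n)$ independent signs of mean $\delta\ge0$, where $n'\delta^2\le(a'+o(1))\ln n$ for a constant $a'$. Then $\Pr(g\le-3\sqrt n)\ge n^{-a'/2-o(1)}$.
\end{lemma}
\begin{proof}
By Stirling's formula, each $j\in[-5\sqrt n,-3\sqrt n]$ of the right parity has probability $\Omega(n^{-1/2})\exp(-(1+o(1))n'(\delta-j/n')^2/2)$. There are $\Omega(\sqrt n)$ such values.
\end{proof}

\section{Lower bound}\label{sec:lower}

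An instance of \emph{two-list coloring} is a graph $H$ on $[m]$, with a list $\Lambda_i\subset\{1,2,3\}$ of size two at each vertex and weights $w(i,c)\in\{m,m+1\}$ for $c\in\Lambda_i$. The goal is a proper coloring $x$ with $x_i\in\Lambda_i$ that maximizes $w(x)=\sum_iw(i,x_i)$. We call $x$ \emph{even} if each of the six sets $I_{cc'}=\{i:x_i=c,\ \Lambda_i=\{c,c'\}\}$ has size $m/6$.

\begin{lemma}\label{lm:np}
Finding an optimal coloring is NP-hard, even on instances that have an even optimal coloring.
\end{lemma}

The proof of Theorem~\ref{th:lower} uses only the inequality $s\delta^2\le(a+o(1))\ln n$. After increasing $a$ slightly and halving $\epsilon$, we may therefore assume that $a$ is rational. Fix a rational $0<\eta\le\min\{\epsilon,1-a\}/10$. Given an instance on $m$ vertices, set
\begin{gather*}
n=k\lceil m^{10/\eta}\rceil,\qquad q=\lceil n^{1-2\eta}\rceil,\qquad r=2\lceil n^{1-\eta}\rceil,\\
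b=\Big\lfloor\frac{n^{1-a-3\eta}}m\Big\rfloor,\qquad N=mb,\qquad F=\Big\lfloor\frac{\min\{b,\sqrt n\}}{8m^2}\Big\rfloor.
\end{gather*}
Here $6q$ is the size of the pool, $r$ is the size of a reserve, $b$ is the size of a block, and $F$ is the unit of preference. We have $N=o(q)$, $q=o(r)$ and $r=o(n)$. Since $m\le n^{\eta/10}$, for large $n$ we also have
\begin{equation}\label{eq:par}
bF\ge n^{\theta(a)-7\eta},\qquad \frac{N^{3/2}}{bF}=O\Big(m^3\sqrt{N/n}+\frac{m^4}{\sqrt N}\Big)=o(1).
\end{equation}

\begin{algorithm}[H]
\caption{\textsc{HardTable}$(H,\Lambda,w)$ (Turn a coloring instance into a table)}\label{alg:hard}
\begin{algorithmic}[1]
\State Partition $V$ uniformly at random into blocks $U_1,\dots,U_m$ of size $b$, sets $D_1,D_2,D_3$ of size $2q-N/3$, sets $R_1,R_2,R_3$ of size $s-2q$, and sets $R_4,\dots,R_k$ of size $s$.
\State Put $D_c=\emptyset$ for $c>3$ and $Z_c=R_c\cup D_c$. Let $U,D,R$ be the unions of the $U_i$, $D_c$, $R_c$. The \emph{pool} is $P=U\cup D$.
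\State For distinct $u,v\in R$, set $A_{uv}=1$ if they lie in the same $R_c$, and $A_{uv}=-1$ otherwise.
\State\label{st:pool} For pairs inside $P$, draw independent signs $A_{uv}$. The mean is $1/4$ inside each $D_c$. It is $-1/4$ between different sets $D_c$, and between $U_i$ and $U_j$ for each edge $ij$ of $H$. It is $0$ on all other pairs.
\State\label{st:rows} For each $v\in P$ and $c\in[k]$, draw the signs $(A_{uv})_{u\in R_c}$ uniformly subject to $A(v,Z_c)\in\{\tau,\tau+1\}$, where
\[
\tau=\tau(v,c)=\begin{cases}Fw(i,c)&\text{if }v\in U_i\text{ and }c\in\Lambda_i,\\ r/2&\text{if }v\in D_c,\\ -r/2&\text{otherwise.}\end{cases}
\]
\State\Return $A$ and the sets $U_i,D_c,R_c$
\end{algorithmic}
\end{algorithm}

In line~\ref{st:rows}, parity allows exactly one of the two values. The algorithm runs in polynomial time and uses no coloring. For the analysis, fix an even optimal coloring $x$ and define the latent clusters
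\begin{equation}\label{eq:latent}
V_c=Z_c\cup\bigcup_{i:\,x_i=c}U_i.
\end{equation}
Each has size $s$. The key lemma says that a legal oracle for these clusters can produce the table.

\begin{lemma}\label{lm:legal}
For a uniformly random partition into $k$ clusters of size $s$, there is a sequential adversary with the following property. The table that it produces, together with sets $U_i,D_c,R_c$ that it selects and the latent clusters, is within total variation distance $n^{-\omega(1)}$ of the output of \textsc{HardTable} together with \eqref{eq:latent}.
\end{lemma}

We \emph{decode} a partition $X$ as follows. Let $C_c$ be a part of $X$ that contains the most points of $R_c$. Pick $u_i\in U_i$ uniformly and independently. Set $y_i=c$ if $u_i\in C_c$ for some $c\in\Lambda_i$, and leave $i$ uncolored otherwise.

\begin{lemma}\label{lm:decode}
With high probability, the output of \textsc{HardTable} has the following property. For every partition $X$ with $\err(X)\le n^{\theta(a)-\epsilon}$, the decoded $y$ is an optimal coloring with probability $1-o(1)$.
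\end{lemma}

The three lemmas are proved in Appendix~\ref{ap:lower}.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Run the assumed algorithm on the table from \textsc{HardTable} and decode its output. By Lemma~\ref{lm:legal}, its error relative to \eqref{eq:latent} is at most $n^{\theta(a)-\epsilon}$ with probability at least $1/2-o(1)$. By Lemma~\ref{lm:decode}, we obtain an optimal coloring with probability at least $1/2-o(1)$. Repeating the procedure and keeping the best proper coloring solves the problem of Lemma~\ref{lm:np} in randomized polynomial time.
\end{proof}

\section{Computationally efficient algorithm}\label{sec:alg}

\subsection{Rounding with unknown weights}

We start from the relaxation used in \cite{MS,DMT}:
\begin{equation}\label{sdp}\tag{SDP}
\begin{aligned}
\max\ &\tfrac12\ip AX\\
\text{s.t.}\ &X\succeq0,\quad X_{uu}=1,\quad X_{uv}\ge0,\quad X_{uv}+X_{vw}-X_{uw}\le1\qquad\forall u,v,w\in V.
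\end{aligned}
\end{equation}
For balanced instances we add the constraint $X\one=s\one$. Both feasible regions have an explicit relative interior point, with all off-diagonal entries equal to $1/2$ and to $(s-1)/(n-1)$, respectively. So the ellipsoid method finds in polynomial time a feasible $X$ whose value is within $1$ of the optimum. Since $X^*$ is feasible, this $X$ has $\err(X)\le1$.

\begin{algorithm}[H]
\caption{\textsc{Pivot}$(X,\alpha)$ (Round a feasible solution)}
\begin{algorithmic}
\State Let $T=V$ and $\beta=8\ln(e/\alpha)$
\While{$T\ne\emptyset$}
\State Pick $w\in T$ uniformly, and let $\rho$ be the minimum of $1/4$ and an exponential variable of rate $\beta$
\State Output the part $\{u\in T:1-X_{wu}\le\rho\}$ and remove it from $T$
\EndWhile
\end{algorithmic}
\end{algorithm}

Up to constants, this procedure and the next lemma are due to \cite{JKMM}. We include a short proof because we need one rounding to work for all weights and all targets $X^*$.

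\begin{lemma}\label{lm:pivot}
Let $X$ be feasible for \eqref{sdp}, let $\alpha\in(0,1]$ and let $\hat X=\textsc{Pivot}(X,\alpha)$. For all weights $\omega_{uv}\in[\alpha,1]$,
\[
\E\sum_{u<v}\omega_{uv}|\hat X_{uv}-X^*_{uv}|\le24\ln(e/\alpha)\sum_{u<v}\omega_{uv}|X_{uv}-X^*_{uv}|.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Solve \eqref{sdp}, run \textsc{Pivot} $n$ times with $\alpha=(\delta+n^{-1/2})/4$, and return the cheapest result. Assume $\|\tilde W\|\le\lambda$. Every feasible matrix is positive semidefinite with trace $n$, so it has $|\ip WE|\le2\lambda n$. By \eqref{eq:err}, the computed solution has $\ip\Gamma E\le2+2\lambda n$.

Take $\omega_{uv}=(\Gamma_{uv}+n^{-1/2})/4\in[\alpha,1]$. Then $\sum_{u<v}\omega_{uv}E_{uv}=O(n^{3/2})$. Let $\hat E$ be the matrix $E$ of a rounded solution. By Lemma~\ref{lm:pivot} and Markov's inequality, each run has $\ip\Gamma{\hat E}=O(n^{3/2}\ln(e/\alpha))$ with probability at least $1/2$. Applying \eqref{eq:err} to such a run gives the theorem.
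\end{proof}

\subsection{Balanced clusters}

A \emph{labeling} $y:V\to[k]$ is identified with its $n\times k$ indicator matrix $Y$ and with the partition $YY^\top$. The labeling $\textsc{Vote}(Y)$ gives each point $v$ a label $c$ that maximizes $(AY)_{vc}$.

\begin{algorithm}[H]
\caption{\textsc{BalancedFit}$(A,k)$ (Fit a table with $k$ equal latent clusters)}\label{alg:fit}
\begin{algorithmic}
\State Compute $X$ from \eqref{sdp} with the constraint $X\one=s\one$, and let $\hat X=\textsc{Pivot}(X,1/n)$
\State Let $Y_0$ give distinct labels to the $k$ largest parts of $\hat X$, and label $1$ to all other points
\State Let $Y_1=\textsc{Vote}(Y_0)$ and $Y_2=\textsc{Vote}(Y_1)$
\State\Return the cheapest of $\hat X,Y_1,Y_2$
\end{algorithmic}
\end{algorithm}

Let $0<a<1$. Fix a small constant $0<\kappa<a/50$ and put $K=n^{1-a+12\kappa}$. Define the \emph{margins}
\[
h_{vc}=A(v,V_{c(v)})-A(v,V_c),\qquad h_v=\min_{c\ne c(v)}h_{vc}.
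\]

\begin{lemma}\label{lm:local}
Under semi-random noise, the following hold with high probability.
\begin{itemize}
\item $\err(\hat X)=O(K\delta s)$.
\item After renaming the labels, $Y_0$ mislabels at most $K$ points.
\item At most $K$ points have $h_v<\sqrt n$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lm:vote}
Let $Y'=\textsc{Vote}(Y)$, and let $Y^*$ be the latent labeling.
\begin{enumerate}
\item If $Y'$ mislabels $v$, then $h_v\le2\max_c|(A(Y-Y^*))_{vc}|$. In particular, $h_v$ is at most twice the number of points that $Y$ mislabels.
\item Let $y''$ be any labeling, and let $T$ contain every point mislabeled by $Y$, $Y'$ or $y''$. Then $\err(Y')\le\sum_vh_{v,y''(v)}+5|T|\,\|A_T\|$.
\end{enumerate}
\end{lemma}

Lemmas~\ref{lm:pivot}--\ref{lm:vote} are proved in Appendix~\ref{ap:alg}.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
For $a=0$, use Theorem~\ref{th:general}. For $a>0$, Lemma~\ref{lm:local} gives $\err(\hat X)\le n^{3/2-a+13\kappa}$. If $a>1/2$ and $\kappa$ is small, then $2K<\sqrt n$. By Lemma~\ref{lm:vote}, $Y_1$ then mislabels only points with $h_v<\sqrt n$, and there are at most $K$ of them. Taking $y''$ to be the latent labeling and using $\|A_T\|\le|T|\le2K$, we get $\err(Y_1)\le20K^2=20n^{2-2a+24\kappa}$. The algorithm does not depend on $\kappa$, which can be arbitrarily small.
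\end{proof}

\section{No additive error under non-adaptive noise}\label{sec:zero}

We sketch the proof of Theorem~\ref{th:zero}; the details are in Appendix~\ref{ap:zero}. Moving a point with negative margin to the cluster it prefers saves $|h_v|$ disagreements. The adversary of Lemma~\ref{lm:legal} prevents large savings by adjusting each margin after it has seen the noise.

With independent answers this is impossible. A margin is then spread over a range of about $\sqrt n$, so most points with a small or negative margin have a very negative one. Each such point saves nearly $\sqrt n$. The interaction between the moved points costs $O(\|A_T\|)$ per point, which is polynomially smaller in both cases of the theorem.

\appendix

\section{Missing proofs in Section~\ref{sec:lower}}\label{ap:lower}

\subsection{Proof of Lemma~\ref{lm:np}}

We reduce from maximum independent set in a graph $G$. Give each vertex of $G$ the list $\{1,2\}$. Replace each edge $ij$ by a path from $i$ to $j$ whose three inner vertices have lists $\{1,3\},\{2,3\},\{1,2\}$, in this order.

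If $i$ has color $1$, the inner colors are forced to be $3,2,1$, so $j$ has color $2$. Conversely, the inner colors $3,2,1$ are proper whenever $j$ has color $2$, and $1,3,2$ are proper when $i,j$ have colors $2,1$. Thus a coloring of the vertices of $G$ extends to a proper coloring exactly when color $1$ forms an independent set. Give the larger weight to color $1$ at the vertices of $G$, and the smaller weight everywhere else. Optimal colorings then yield maximum independent sets.

Finally, take six disjoint copies, one for each permutation of the three colors, and let $m$ be the total number of vertices. A coloring is optimal exactly when it is optimal on each copy. The six permuted versions of one optimal coloring form an even optimal coloring. \hfill$\square$

\subsection{Proof of Lemma~\ref{lm:legal}}

We describe the answers through $B$. The adversary can give the next entry of $B$ any conditional mean $\mu\in[\delta,1]$: if the pair is corrupted, it lies with probability $(1-\mu)/(1-\delta)$. If an instruction below cannot be carried out, the adversary \emph{fails} and answers correctly from then on. We will see that failure has probability $n^{-\omega(1)}$.

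\paragraph{The order.}
For distinct $c,c'\in\{1,2,3\}$, choose disjoint uniformly random sets $P_{cc'}\subset V_c$ of size $q$. Let $P$ be their union and let $R_c=V_c\setminus P$. For each $v\in P$ and $c\in[k]$, order the pairs between $v$ and $R_c$ uniformly at random, and call the last $r$ of them \emph{late}. Independently, each pair $uv$ inside $P$ is \emph{owned} by $u$, owned by $v$, or late, with probability $1/3$ each. The pairs are handled in the four stages below, so the order is fixed before any corruption is drawn.

\paragraph{Stage 1: pairs between $P$ and $R$ that are not late.}
The adversary lies whenever it can. Let $g_{vc}$ be the resulting sum of $B$ over these pairs between $v$ and $R_c$. The variables $g_{vc}$ are independent. Since $\delta s=O(\sqrt{n\ln n})$, with overwhelming probability all of them satisfy $|g_{vc}|\le\sqrt n\ln n$.

\paragraph{Stage 2: owned pairs.}
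For each $v\in P$ independently, the adversary generates the following joint law. A variable $\phi_v$ equals $-4\delta$ with probability $1/10$, in which case we call $v$ \emph{low}, and equals $3\delta$ otherwise. Given $\phi_v$, the entries of $B$ owned by $v$ are independent with mean $\phi_v$.

A mean of $-4\delta$ is not available to the adversary. It therefore draws the entries first, each from its conditional law given the previous ones, and draws $\phi_v$ last, from its conditional law given all of them. We check that this is legal. Under the joint law, with overwhelming probability every partial sum $\Sigma$ of these entries has $|\Sigma|\le4\delta|P|+\sqrt{|P|}\ln n$. The log-likelihood ratio of low to not low is then always
\[
-7\delta\Sigma+O(\delta^2|P|)=o(1),
\]
because $\delta^2|P|=O(n^{-2\eta}\ln n)$. So the conditional probability that $v$ is low stays below $1/5$. The conditional mean of the next entry is thus at least $\frac45\cdot3\delta-\frac15\cdot4\delta\ge\delta$.

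\paragraph{Selecting the blocks.}
Call $v\in P_{cc'}$ \emph{eligible} if it is low and $g_{vc},g_{vc'}\le-3\sqrt n$. By Lemma~\ref{lm:tail}, the points are eligible independently with probability at least $n^{-a-o(1)}$. The expected number of eligible points in $P_{cc'}$ is therefore at least $n^{1-a-2\eta-o(1)}$, and with overwhelming probability there are at least $N$.

For the $m/6$ indices $i\in I_{cc'}$, choose disjoint uniformly random sets $U_i$ of $b$ eligible points of $P_{cc'}$. Let $D_c=(P\cap V_c)\setminus U$. Then \eqref{eq:latent} holds and all sets have the sizes required by \textsc{HardTable}. Their joint law is invariant under permutations of $V$, so they form a uniformly random partition with these sizes.

\paragraph{Stage 3: late pairs inside $P$.}
Let $\mu_{uv}$ be the mean of $B_{uv}$ prescribed by line~\ref{st:pool} of \textsc{HardTable}. Since $x$ is proper, $\mu_{uv}\in\{0,1/4\}$. The adversary answers each late pair independently with mean
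\[
3\mu_{uv}-\phi_u-\phi_v.
\]
If $\mu_{uv}=1/4$, this is $3/4+O(\delta)$. If $\mu_{uv}=0$, one endpoint lies in $U$ and is low, so the mean is $\delta$ or $8\delta$. In both cases it lies in $[\delta,1]$.

Now condition on the partition and on all $g_{vc}$ and $\phi_v$, but not on the ownership of the pairs, which is independent of these variables. The entries of $B$ inside $P$ are then independent, with means
\[
\tfrac13\phi_u+\tfrac13\phi_v+\tfrac13(3\mu_{uv}-\phi_u-\phi_v)=\mu_{uv}.
\]
This is the law in line~\ref{st:pool}. In particular, with overwhelming probability $|B(v,D_c)|\le\sqrt n$ for all $v\in U$ and all $c$.

\paragraph{Stage 4: the remaining pairs.}
Pairs inside $R$ are answered correctly. Fix $v\in P$ and $c\in[k]$. The condition in line~\ref{st:rows} prescribes $B(v,Z_c)$. It therefore prescribes the sum of $B$ over the $r$ late pairs between $v$ and $R_c$, namely
\[
\sigma=B(v,Z_c)-B(v,D_c)-g_{vc}.
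\]
The adversary lies on corrupted late pairs until it has lied $(r-\sigma)/2$ times. With overwhelming probability, the sum of $B^0$ over these pairs is at most $\delta r+\sqrt r\ln n\le\sqrt n$. So the adversary succeeds provided that $\sqrt n\le\sigma\le r$. There are two cases.
\begin{itemize}
\item If $v\in U_i$ and $c\in\Lambda_i$, then $|B(v,Z_c)|\le F(m+1)+1\le\sqrt n$, and eligibility gives $g_{vc}\le-3\sqrt n$. Hence $\sqrt n\le\sigma\le2\sqrt n+\sqrt n\ln n\le r$.
\item Otherwise $B(v,Z_c)=r/2+O(1)$. Since $|P|$ and $|g_{vc}|$ are $o(r)$, we get $\sigma=(1/2+o(1))r$.
\end{itemize}

It remains to identify the law of these rows. The instructions treat the pairs between $v$ and $R_c$ only through their positions in the random order. Hence the sequences of answers, listed by position, and all other entries of the table are jointly independent of these orders. Given everything else, each row $(A_{uv})_{u\in R_c}$ is thus an independent uniform permutation of a sequence with the prescribed sum. This is the law in line~\ref{st:rows}.

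There are polynomially many failure events, each of probability $n^{-\omega(1)}$, and the lemma follows. \hfill$\square$

\subsection{Proof of Lemma~\ref{lm:decode}}

Let $\bar A_U$ be the mean of $A_U$ given the partition. By Lemma~\ref{lm:norm}, with high probability $\|A_U-\bar A_U\|=O(\sqrt N)$. Assume this, and let $X$ be as in the statement. Put $e_c=|R_c\setminus C_c|$ and $f_c=|D_c\setminus C_c|$, with totals $e$ and $f$. We bound
\[
-\err(X)=\sum_{u<v}A_{uv}(X_{uv}-X^*_{uv})
\]
by splitting the pairs into five groups.

\emph{Pairs inside $R$.} Each pair on which $X$ and $X^*$ differ contributes $-1$. Each point of $R_c$ is separated from at least $e_c$ points of $R_c$, so the total is at most $-se/4$. All other pairs together contribute at most $n|P|=o(n^2)$, and $\err(X)=o(n^2)$. So $X$ and $X^*$ differ on $o(n^2)$ pairs inside $R$. It follows that $e=o(n)$ and that $C_1,\dots,C_k$ are distinct.

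\emph{Pairs between $D$ and $R$.} For $v\in D$ and every $c'$,
\[
\sum_{u\in R_{c'}}A_{uv}X_{uv}\le\one[v\in C_{c'}]\,A(v,R_{c'})+e_{c'}.
\]
If $v\in D_c$, then $A(v,R_c)\ge r/3$ and $A(v,R_{c'})<0$ for $c'\ne c$. So the total is at most $|D|e-rf/3$.

\emph{Pairs inside $D$.} Since the $C_c$ are distinct, a pair contributes only if one of its endpoints is counted by $f$. The total is at most $|D|f$.

\emph{Pairs between $U$ and $V\setminus U$.} For $v\in U_i$ we similarly have
\[
\sum_{u\in Z_c}A_{uv}X_{uv}\le\one[v\in C_c](\tau(v,c)+1)+e_c+f_c,
\]
while $\sum_{u\notin U}A_{uv}X^*_{uv}\ge Fw(i,x_i)$. Let $w(y)$ be the total weight of the colored vertices of $y$. Since $\tau(v,c)<0$ for $c\notin\Lambda_i$, the total is at most $bF(\E w(y)-w(x))+N(1+e+f)$.

\emph{Pairs inside $U$.} The matrices $X_U$ and $X^*_U$ are positive semidefinite with trace $N$, so $A_U-\bar A_U$ contributes $O(N^{3/2})$. Let $\chi(y)$ count the edges of $H$ whose endpoints receive the same color. Since $X^*$ vanishes between adjacent blocks, $\bar A_U$ contributes at most $-\frac14b^2\,\E\chi(y)\le-2m^2bF\,\E\chi(y)$.

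The terms involving $e$ and $f$ add up to $(|P|-s/4)e+(|P|-r/3)f\le0$. With $\score(y)=w(y)-2m^2\chi(y)$, we obtain from \eqref{eq:par} that
\[
w(x)-\E\score(y)\le\frac{\err(X)+O(N^{3/2})}{bF}\le o(1).
\]
The score is an integer, and $w(x)\ge m^2$. If $\chi(y)\ge1$, then $\score(y)\le0$. If some vertex is uncolored, then $\score(y)\le(m-1)(m+1)<m^2$. Hence $\score(y)=w(x)$ when $y$ is an optimal coloring, and $\score(y)\le w(x)-1$ otherwise. Markov's inequality completes the proof. \hfill$\square$

\section{Missing proofs in Section~\ref{sec:alg}}\label{ap:alg}

\subsection{Proof of Lemma~\ref{lm:pivot}}

The function $d_{uv}=1-X_{uv}$ satisfies the triangle inequality. Put $\ell_{uv}=\omega_{uv}|X_{uv}-X^*_{uv}|$. Every part has diameter at most $1/2$, so a wrongly joined pair has $\omega_{uv}\le2\ell_{uv}$. A wrongly separated pair with $d_{uv}>1/8$ has $\omega_{uv}\le8\ell_{uv}$. These two kinds of mistakes cost at most $8\sum\ell_{uv}$.

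It remains to bound the cost of separating \emph{short} pairs, those with $X^*_{uv}=1$ and $d_{uv}\le1/8$. Say that a pair is \emph{settled} in the first round that removes one of its endpoints. Each pair is settled exactly once.

First consider separations with $\rho<1/4$. Fix a round, a pivot $w$ and an unsettled short pair with $t=\min\{d_{wu},d_{wv}\}\le1/4$. The pair is settled with probability $e^{-\beta t}$. It is separated with $\rho<1/4$ only if the exponential variable lies in $[t,t+d_{uv})$, which has probability at most $e^{-\beta t}\beta d_{uv}$. Summing over the rounds, these separations cost at most $\beta\sum\ell_{uv}$ in expectation.

Now consider $\rho=1/4$, which has probability $e^{-\beta/4}$. Call a triple $(w,u,v)$ of points of $T$ \emph{critical} if $uv$ is short and $d_{wu}\le1/4<d_{wv}$. Then $1/8<d_{wu}\le1/4$, so $\ell_{wu}\ge\alpha/8$. Since $\omega_{uv}\le1$ and $e^{-\beta/8}\le\alpha$, the expected cost of these separations in the current round is at most
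\[
\frac1{|T|}\sum_{(w,u,v)\text{ critical}}e^{-\beta/4}\le\frac8{|T|}\sum_{(w,u,v)\text{ critical}}\ell_{wu}\,e^{-\beta/8}.
\]
If $v$ is the pivot, the pair $wu$ is settled with probability at least $e^{-\beta/8}$. A pair and a pivot $v$ arise in this way from at most one critical triple. So the right side is at most $8$ times the expected $\ell$-weight settled in the round, and its sum over the rounds is at most $8\sum\ell_{uv}$. The total factor is $\beta+16\le3\beta$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lm:local}}

Put $z_{vc}=W(v,V_c)$, and note that $\delta s=\Theta(\sqrt{n\ln n})$. Call $v$ \emph{doubtful} if
\[
z_{v,c(v)}+z_{vc}<-2(1-5\kappa)\delta s\quad\text{for some }c\ne c(v).
\]
Let $L=\{v:\min_cz_{vc}<-\kappa\delta s\}$. By Hoeffding's inequality, a point is doubtful with probability at most $ke^{-(1-5\kappa)^2s\delta^2}\le kn^{-a+10\kappa}$, and it lies in $L$ with probability $o(1)$. So with high probability there are at most $Kn^{-\kappa}$ doubtful points, and
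\[
|L|\le\kappa s,\qquad\max_{v,c}|z_{vc}|=O(\delta s),\qquad\|\tilde W\|\le\lambda.
\]
These events depend only on the corruptions, and we assume them from now on.

For $c\ne c(v)$ we have $h_{vc}=B(v,V_{c(v)}\cup V_c)\ge(2s-1)\delta+z_{v,c(v)}+z_{vc}$. Thus a point that is not doubtful has $h_v\ge10\kappa\delta s-1\ge\sqrt n$. This proves the third statement.

For $X$ feasible for \eqref{sdp}, define $\Delta_{vc}=E(v,V_c)/s\in[0,1]$ and $\Delta_v=\sum_c\Delta_{vc}$. Then $\|E\|_1=s\sum_v\Delta_v$. The next two claims do not use the constraint $X\one=s\one$.

\begin{claim}\label{cl:noise}
$\big|\ip WE-2\sum_{v,c}z_{vc}\Delta_{vc}\big|\le2\lambda\|E\|_1/s\le\kappa\delta\|E\|_1$.
\end{claim}
\begin{proof}[Proof of Claim]
Let $M=X^*-X=S^*\circ E$, and let $\Pi=X^*/s$ be the projection onto the span of the cluster indicators. Then
\[
M=M\Pi+\Pi M-\Pi M\Pi-(I-\Pi)X(I-\Pi).
\]
Take the inner product with $\tilde W$. Since $(M\Pi)_{vu}=S^*_{vu}\Delta_{v,c(u)}$, each of the first two terms gives $\sum_{v,c}z_{vc}\Delta_{vc}$. The entries of $\Pi\tilde W\Pi$ are at most $\lambda/s$ in absolute value, so the third term contributes at most $\lambda\|E\|_1/s$ in absolute value. The matrix $(I-\Pi)X(I-\Pi)$ is positive semidefinite with trace $\sum_v\Delta_{v,c(v)}\le\|E\|_1/s$, so the same bound holds for the last term. Finally, $\lambda=o(\delta s)$.
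\end{proof}

\begin{claim}\label{cl:twice}
$\|E\|_1\ge2(1-\kappa)s\sum_{v\in L}\Delta_v$.
\end{claim}
\begin{proof}[Proof of Claim]
For all $u,v$ and all $w\in V_{c(v)}$, the triangle constraints give $E_{uv}\le E_{uw}+E_{vw}$, whether or not $c(u)=c(v)$. Averaging over $w$ yields $E_{uv}\le\Delta_u+\Delta_v$. Counting the entries of $E$ in the rows or columns of $L$,
\[
\|E\|_1\ge2s\sum_{v\in L}\Delta_v-\sum_{u,v\in L}E_{uv}\ge2(s-|L|)\sum_{v\in L}\Delta_v.\qedhere
\]
\end{proof}

Now let $X$ be the solution computed by \textsc{BalancedFit}. The points outside $L$ satisfy $2\sum_{v\notin L}\sum_cz_{vc}\Delta_{vc}\ge-2\kappa\delta\|E\|_1$. Using \eqref{eq:err}, the bound $\ip\Gamma E\ge\delta\|E\|_1$ and the two claims,
\begin{align*}
2\ge2\err(X)&\ge\kappa\ip\Gamma E+(1-4\kappa)\delta\|E\|_1+2\sum_{v\in L}\sum_cz_{vc}\Delta_{vc}\\
&\ge\kappa\ip\Gamma E+2\sum_{v\in L}\sum_c\big((1-5\kappa)\delta s+z_{vc}\big)\Delta_{vc}.
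\end{align*}
The constraint $X\one=s\one$ says that $\Delta_{v,c(v)}=\sum_{c\ne c(v)}\Delta_{vc}$. So the last inner sum equals
\[
\sum_{c\ne c(v)}\big(2(1-5\kappa)\delta s+z_{v,c(v)}+z_{vc}\big)\Delta_{vc}.
\]
This is nonnegative unless $v$ is doubtful, and it is always at least $-O(\delta s)$. Therefore $\ip\Gamma E=O(Kn^{-\kappa}\delta s)$.

Apply Lemma~\ref{lm:pivot} with $\omega_{uv}=\Gamma_{uv}/3\in[1/n,1]$. By Markov's inequality, with high probability $\ip\Gamma{\hat E}\le K\delta s$, and hence $\|\hat E\|_1\le Ks$. Claim~\ref{cl:noise} for $\hat X$ and the bound on $|z_{vc}|$ give $|\ip W{\hat E}|=O(\delta\|\hat E\|_1)$. The first statement now follows from \eqref{eq:err}.

For the second statement, let $C_c$ be a part of $\hat X$ with the most points of $V_c$. Each point of $V_c$ is separated from at least $|V_c\setminus C_c|$ points of $V_c$, so $\sum_c|V_c\setminus C_c|\le\|\hat E\|_1/s\le K=o(s)$. The parts $C_c$ are distinct, since otherwise $\|\hat E\|_1=\Omega(s^2)$. They are therefore the $k$ largest parts, and $Y_0$ mislabels at most $K$ points. \hfill$\square$

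\subsection{Proof of Lemma~\ref{lm:vote}}

Let $Q,Q',Q''$ be the differences between $Y,Y',Y''$ and $Y^*$. If $v$ receives the label $c\ne c(v)$, then $(AY)_{vc}\ge(AY)_{v,c(v)}$. This means $h_{vc}\le(AQ)_{vc}-(AQ)_{v,c(v)}$, which gives the first part.

By the definition of \textsc{Vote}, $\ip{AY^*+AQ}{Q'}\ge\ip{AY^*+AQ}{Q''}$. Hence
\begin{align*}
\err(Y')&=-\ip{AY^*}{Q'}-\tfrac12\ip{AQ'}{Q'}\\
&\le-\ip{AY^*}{Q''}+\ip{AQ}{Q'-Q''}-\tfrac12\ip{AQ'}{Q'}.
\end{align*}
The first term in the last line is $\sum_vh_{v,y''(v)}$. Each of $Q,Q',Q''$ is supported on the rows in $T$ and has squared Frobenius norm at most $2|T|$. So the other terms add up to at most $5|T|\,\|A_T\|$. \hfill$\square$

\section{Missing proof in Section~\ref{sec:zero}}\label{ap:zero}

\subsection{Proof of Theorem~\ref{th:zero}}

Both models are special cases of semi-random noise, so we may assume the conclusions of Lemma~\ref{lm:local}. Put $t=n^{1/2-3\kappa}$. Call $v$ \emph{deep} if $h_v<-t$, and \emph{shallow} if $|h_v|\le t$. Let $G$ and $G'$ be the numbers of deep and shallow points, so that $G+G'\le K$.

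Let $y''$ give each deep point a label that attains $h_v$, and give every other point its latent label. Then
\begin{equation}\label{eq:gain}
\sum_vh_{v,y''(v)}\le-tG.
\end{equation}
Write $\nu=\E G$. The answers are independent, and whether $v$ is deep depends only on the pairs at $v$. In the Hoeffding decomposition, each nonconstant component therefore occurs in at most two of these indicators. By Cauchy--Schwarz, $\operatorname{Var}G\le2\nu$. In particular, $G\ge\nu/2$ with high probability whenever $\nu\to\infty$.

\paragraph{Fully-random noise.}
Each $h_{vc}$ with $c\ne c(v)$ is a sum of $2s-1$ independent signs of mean $\delta$. Lemma~\ref{lm:tail} gives $\nu\ge n^{1-a-o(1)}$, so with high probability $G\ge n^{1-a-\kappa}$.

In this model $A=\delta(S^*-I)+\tilde W$. Let $Q=Y_0-Y^*$. The entries of $\delta(S^*-I)Q$ are at most $\delta K=o(\sqrt n)$ in absolute value. Since $\|\tilde WQ\|_F^2\le2\lambda^2K$, only $O(K)$ rows of $\tilde WQ$ have an entry exceeding $\sqrt n/4$ in absolute value. By the first part of Lemma~\ref{lm:vote}, $Y_1$ can mislabel only these points and the at most $K$ points with $h_v<\sqrt n$.

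So the set $T$ of points mislabeled by $Y_0$, $Y_1$ or $y''$ has size $O(K)$. Moreover, $\|A_T\|\le\delta|T|+\|\tilde W_T\|=O(\sqrt{K\ln n})$. By Lemma~\ref{lm:vote} and \eqref{eq:gain},
\[
\err(Y_1)\le-n^{3/2-a-4\kappa}+O\big(n^{3(1-a)/2+18\kappa}\sqrt{\ln n}\big).
\]
This is negative for large $n$, because $44\kappa<a$.

\paragraph{Non-adaptive semi-random noise.}
Choose $\kappa$ so that also $16\kappa\le a-1/2$. Then $K=o(t)$.

\begin{claim}\label{cl:spread}
$\E G'\le n^{-2\kappa}\nu+n^{-\omega(1)}$.
\end{claim}
\begin{proof}[Proof of Claim]
Fix $v$ and $c\ne c(v)$. The margin $h_{vc}$ is a sum of $2s-1$ independent signs with nonnegative means. If $\E h_{vc}\ge\sqrt n\ln n$, then $\Pr(h_{vc}\le t)=n^{-\omega(1)}$.

Otherwise, at most $n/\ln n$ of the signs have mean above $\gamma=n^{-1/2}\ln^2n$. With overwhelming probability their sum is at most $2\sqrt n\ln n$ in absolute value. Condition on such values. Let $n'\ge s$ be the number of remaining signs, and let $\pi_j$ be the probability that exactly $j$ of them are positive. Changing one positive sign to a negative one multiplies the probability of an outcome by at least $(1-\gamma)/(1+\gamma)$. Double counting gives
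\[
(n'-j+1)\pi_{j-1}\ge j\,\frac{1-\gamma}{1+\gamma}\,\pi_j.
\]
Hence $\pi_{j-1}\ge(1-O(\gamma))\pi_j$ for all $j\ge n'/2-2\sqrt n\ln n$, which covers all values $h_{vc}\ge-t-1/\gamma$.

It follows that shifting the interval $[-t,t]$ down by an even integer of size at most $1/\gamma$ lowers its probability by at most a constant factor. There are $\Omega(1/(t\gamma))$ disjoint shifts of this kind below $-t$. Thus in both cases
\[
\Pr(|h_{vc}|\le t)\le O(t\gamma)\Pr(h_v<-t)+n^{-\omega(1)}.
\]
Sum over $v$ and $c$, and use $t\gamma=n^{-3\kappa}\ln^2n$.
\end{proof}

If $\nu\le n^\kappa$, Claim~\ref{cl:spread} shows that $G'=0$ with high probability. If $\nu>n^\kappa$, it shows that $G'\le\nu/2\le G$ with high probability. In both cases the set $T=\{v:h_v\le t\}$ has $|T|\le\min\{2G,K\}$.

Since $Y_0$ mislabels at most $K$ points and $2K\le t$, the first part of Lemma~\ref{lm:vote} shows that $Y_1$ mislabels only points of $T$. As $|T|\le K$, the same then holds for $Y_2$, and it holds for $y''$ by definition. Applying the second part with $Y=Y_1$ and using \eqref{eq:gain},
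\[
\err(Y_2)\le-tG+5|T|^2\le(10K-t)G\le0.\tag*{$\square$}
\]

\end{document}
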